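# Sharp Noise Limits of Adaptive State Observation for a Class of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bin and Marconi proposed to improve a high-gain observer for a system in canonical form by identifying its unknown nonlinearity on line. We determine how much any such adaptation can reduce the asymptotic worst-case error, for scalar outputs, bounded trajectories and measurement noise bounded by $\delta$.

A causal observer can match any given smoother, up to an additive term linear in the disturbances. For unforced plants with a fixed Lipschitz bound and a bounded higher output derivative, the optimal constant as $\delta\to0$ is Kolmogorov's constant for the line. Observers that forget the past while the measurement rests at zero can reach only the larger half-line constant, exactly as model-free differentiators do. The Bin–Marconi observer is of this kind for large gains, under regularity conditions, when the origin is an admissible equilibrium.

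The gap is a factor of $3$ for the velocity of a second-order plant with bounded jerk. For bounded holomorphic nonlinearities it is unbounded: the optimal errors on the $k$-th derivative are of order $\delta\log^k(1/\delta)$ and $\delta\log^{2k}(1/\delta)$. For plants of order at least three, the gap in the classes with a bounded derivative closes if no common Lipschitz bound is imposed.

**Index Terms:** Adaptive Observers, High-Gain Observers, Measurement Noise, Landau–Kolmogorov Inequalities.

## I. Introduction

### A. Problem Description and Literature Overview

The plants studied here are described by
$$
\dot x_i=x_{i+1}+d_i\quad(1\le i\le n),\qquad x_{n+1}:=\phi(x),\qquad y=x_1+\nu. \tag{1}
$$
Here $n\ge2$, $x=(x_1,\dots,x_n)\in\mathbb R^n$, the function $\phi$ is locally Lipschitz and unknown, and $d,\nu$ are bounded measurable disturbances. We fix $k\in\{1,\dots,n\}$ and estimate $x_{k+1}$. This is a state component if $k<n$, and the current value of the model if $k=n$.

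Bin and Marconi [1] couple an extended high-gain observer for (1) with a discrete-time identifier of $\phi$. For $d=0$ and $|\nu|\le\delta$, they bound the asymptotic error on $x_i$ by $\max\{g^{i-n}\varepsilon^\star,\,cg^{i-1}\delta\}$. The quantity $\varepsilon^\star$ is the asymptotic prediction error of the optimal model, and the gain $g$ must exceed a threshold that depends on the identifier. They also note that a differentiator estimates the state without any model. This leaves open how much accuracy learning the model can add.

The limits of differentiators are known. Suppose that $|x_1^{(m)}|\le L$ with $m>k$, and put
$$
\Delta:=L^{k/m}\delta^{1-k/m}.
$$
Let $K=K_{m,k}$ be the supremum of $f^{(k)}(0)$ over the functions with $|f|\le1$ and $|f^{(m)}|\le1$ on $\mathbb R$. Let $K^+=K^+_{m,k}$ be the same supremum for functions on $(-\infty,0]$.

The best worst-case error is $K\Delta$ for noncausal differentiators and $K^+\Delta$ for causal ones. Seeber and Haimovich [2], [3] give the causal limits, including those of differentiators that are exact without noise, now for every order. For noncausal exact differentiators, Levant, Livne and Yu [4] give the lower bound $2^{k/m}K\Delta$. Causality is costly: $K\le\pi/2$ by Kolmogorov's theorem [5], whereas $K^+$ grows like $m^k$ for fixed $k$ [6].

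These bounds concern arbitrary signals. They do not use the fact that an autonomous equation generates $x_1$.

### B. Objectives, Results and Organization of the Paper

We show that, for small noise and a fixed Lipschitz bound, learning the model removes the cost of causality from the asymptotic error and can do no more. We also show that this gain requires a memory that survives arbitrarily long periods of rest. The stability condition imposed on identifiers in [1] excludes such a memory, under the hypotheses of Proposition 1.

Section II constructs the observer and Section III states the main results. Section IV treats the identifiers of [1] and a finite-dimensional design. Section V presents the plants behind the lower bounds. All proofs are in the Appendix.

### C. Contribution of the Paper

To our knowledge, these are the first sharp constants for observing (1) with an unknown nonparametric model. They show that, on autonomous plants, the asymptotic error can be brought below the causal limits of [2], [3]. Set Membership theory [7] treats optimal filtering of unknown nonlinear systems from a given data set, while regret-optimal filtering [8] compares causal and noncausal estimators of known linear systems.

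Several ingredients have precedents.

- Teichner, Meir and Eytan [9] train a causal filter to imitate a smoother, with a mean-square analysis in the linear case. This is the closest idea to Theorem 1.
- Banks of model-based observers appear in [10]. Ours consists of classical high-gain observers [11].
- Our selection rule combines identification by enumeration [12], [13] with intersection of intervals [14].
- The window estimators of Appendix B are standard in optimal recovery [15].
- Superpositions of signed pulses are a known description of chaotic waveforms [16], and Lalley [17] showed that chaos can obstruct denoising.

The new results are the comparison with a smoother with leading constant one, and the matching lower bounds within the class (1).

### D. Notation

We write $|f|_{\rm a}:=\limsup_{t\to\infty}|f(t)|$. The bound $|f^{(m)}|\le L$ means that $f^{(m-1)}$ is $L$-Lipschitz. The symbol $\asymp$ denotes equality up to constant factors. A function $\phi$ has *rate* $\ell>0$ if
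$$
|\phi(x)-\phi(x')|\le\sum_{i=1}^n\ell^{\,n+1-i}|x_i-x_i'|. \tag{2}
$$
By McShane's theorem [18], a function satisfying (2) on a subset extends to $\mathbb R^n$ with the same rate. Hence every bounded solution of (1) is generated by a model having some rate.

## II. The Adaptive Observer

An *estimator* $S$ is any map that assigns a function $S[y]:\mathbb R_+\to\mathbb R$ to each measurable, locally bounded $y:\mathbb R_+\to\mathbb R$. It is a *smoother* if for each $t$ there is a finite $\bar t(t)\ge t$ such that $S[y](t)$ depends only on $y|_{[0,\bar t(t)]}$. It is an *observer* if one can take $\bar t(t)=t$.

Our observer runs a bank of model-based observers. An identifier checks their past outputs against a smoother and combines their present outputs.

### A. The Identifier

Let $s=S[y]$ be the output of a smoother, and let $a_1,a_2,\dots$ be the outputs of countably many observers. Enumerate all triples $(j_i,b_i,T_i)$, $i\ge1$, consisting of an observer index, a positive rational and a positive integer. The $i$-th triple represents the hypothesis
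$$
|a_{j_i}(\tau)-s(\tau)|\le b_i\qquad\text{for all }\tau\ge T_i .
$$
Call it *refuted at time $t$* if it fails at some $\tau\ge T_i$ with $\bar t(\tau)\le t$. Put $I_i(t):=\mathbb R$ in that case, and
$$I_i(t):=[a_{j_i}(t)-b_i,\ a_{j_i}(t)+b_i]$$
otherwise. With $\Pi_i^t$ the nearest-point projection onto $I_i(t)$, define
$$
O[y](t):=\Pi_1^t\circ\Pi_2^t\circ\dots\circ\Pi^t_{\lfloor t\rfloor}(0). \tag{3}
$$
This value depends only on $y|_{[0,t]}$, so $O$ is an observer.

**Lemma 1.** *For every $y$ and every $j$, $\ |O[y]-a_j|_{\rm a}\le|s-a_j|_{\rm a}$.*

### B. The Bank of Observers

Fix a Hurwitz polynomial $\lambda^n+p_1\lambda^{n-1}+\dots+p_n$. Let $M$ be the matrix with first column $-(p_1,\dots,p_n)^\top$, ones on the superdiagonal and zeros elsewhere. Let $Q$ solve $M^\top Q+QM=-I$. With a function $f$ of rate $l$ we associate the observer
$$
\dot{\hat x}_i=\hat x_{i+1}+g^ip_i(y-\hat x_1)\quad(1\le i\le n),\qquad \hat x_{n+1}:=f(\hat x), \tag{4}
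$$
where $\hat x(0)=0$ and $g:=l\max\{1,4\sqrt n|Q|\}$.

For each rational $l>0$, choose a countable set of functions of rate $l$ that is dense among all such functions for uniform convergence on compact sets. Let $a_1,a_2,\dots$ list the outputs $\hat x_{k+1}$ of all the resulting observers.

## III. Main Results

**Theorem 1.** *There is $r=r(n)$ with the following property. Let $S$ be any smoother and let $O$ be the observer (3)–(4). Then every bounded solution of (1) with $\phi$ of rate $\ell$ satisfies*
$$
|O[y]-x_{k+1}|_{\rm a}\le|S[y]-x_{k+1}|_{\rm a}+r\ell^k\Big(|\nu|_{\rm a}+\sum_{i=1}^n\ell^{-i}|d_i|_{\rm a}\Big).
$$

Beyond what $S$ uses, the observer needs no knowledge of $\phi$, $\ell$ or the disturbances, and no excitation condition. The last term has the form of the disturbance term in [1], with the rate of the plant in place of the gain.

For the remaining results let $d=0$, so that $x_{k+1}=w^{(k)}$ with $w:=x_1$. For a class $\mathcal W$ of such outputs, put
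$$
\operatorname{err}(O,\mathcal W,\delta):=\sup_{w\in\mathcal W,\ |\nu|\le\delta}\big|O[w+\nu]-w^{(k)}\big|_{\rm a}.
$$

**Definition 1.** An observer is *exact* on $\mathcal W$ if $\operatorname{err}(O,\mathcal W,0)=0$. It is *forgetful* if for all $Y,T,\eta>0$ there is $H>T$ such that
$$|O[y](t)-O[y'](t)|\le\eta$$
whenever $t\ge H$, $|y|,|y'|\le Y$, $y=y'$ on $[t-H,t]$, and $y=0$ on $[t-H,t-T]$.

Forgetfulness is a weak form of fading memory, since the past need only be forgotten across a long silence. Denote by $E(\mathcal W,\delta)$ the infimum of $\operatorname{err}$ over all observers. Denote by $E^{\rm ex}$ and $E^{\rm fg}$ the infima over exact and over forgetful observers.

Let $\mathcal W_m(L,\ell)$ consist of the outputs of bounded solutions of (1) with $d=0$, $\phi$ of rate $\ell$, and $|w^{(m)}|\le L$. The cases $m=n$ and $m=n+1$ correspond to bounds on $\phi(x)$ and on its time derivative.

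**Theorem 2.** *Let $m\ge\max\{n,k+1\}$, $L,\ell,\delta>0$ and $\mathcal W=\mathcal W_m(L,\ell)$. Then:*

1. $K\Delta\le E(\mathcal W,\delta)\le K\Delta+r\ell^k\delta$.
2. $2^{k/m}K\Delta\le E^{\rm ex}(\mathcal W,\delta)\le 2^{k/m}K\Delta+r\ell^k\delta$.
3. $E^{\rm fg}(\mathcal W,\delta)=K^+\Delta$.
4. *If $n\ge3$, then $E(\mathcal W_m(L,\ell),\delta)\to K^+\Delta$ as $\ell\to\infty$.*

*The upper bound in Claim 1 is met by an observer independent of $\ell$. That in Claim 2 is met by one independent of both $\ell$ and $\delta$.*

Since $\ell^k\delta=o(\Delta)$ as $\delta\to0$, Claims 1 and 2 give the exact small-noise constants. Claim 4 shows that the additive term of Theorem 1 cannot be dropped.

**Example 1.** For a second-order plant, the classical values of $K$ and $K^+$ [5], [19] give the following limits as $\delta\to0$.

| Known bound | Estimated quantity | $E/\Delta$ | $E^{\rm fg}/\Delta$ | Ratio |
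|---|---|---|---|---|
| acceleration ($m=2$) | $x_2$ | $\sqrt2$ | $2$ | $\sqrt2$ |
| jerk ($m=3$) | $x_2$ | $3^{2/3}/2$ | $3^{5/3}/2$ | $3$ |
| jerk ($m=3$) | $\phi(x)$ | $3^{1/3}$ | $2\cdot3^{1/3}$ | $2$ |

In the first row, the best exact observer has error $(2+o(1))\sqrt{L\delta}$. The best causal exact differentiator has error $2\sqrt{2L\delta}$ [2].

For analytic models the gap is unbounded. Let $\mathcal A(L)$ consist of the outputs of solutions of (1), with $d=0$, that remain in $[-1,1]^n$ and whose model is holomorphic and bounded by $L$ on $\{x\in\mathbb C^n:\max_i|x_i|<2\}$.

**Theorem 3.** *For fixed $n,k$ and $L>0$, as $\delta\to0$,*
$$
E(\mathcal A(L),\delta)\asymp\delta\log^k(1/\delta),\qquad E^{\rm fg}(\mathcal A(L),\delta)\asymp\delta\log^{2k}(1/\delta).
$$

*Remark 1.* In [1] the state lies in a known compact set. If $m>n$, adding the constraint $|w^{(j)}|\le R$ for $j\le n$, with $R$ large in terms of $n,m,L,\ell$, leaves the small-noise constants of Claims 1–3 unchanged (Appendix D). For $m=n$, our lower bounds use trajectories whose size grows as $\delta\to0$.

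*Remark 2.* The gain is asymptotic, like the bound of [1], and it cannot come with a settling time common to all plants. For every observer and all $T,\eta>0$, some $w\in\mathcal W_m(L,\ell)$ and some admissible noise produce an error of at least $(K^+-\eta)\Delta$ after time $T$ (Appendix D).

## IV. On the Design of Identifiers

### A. Identifiers That Forget

Write $\hat X=(\hat x_1,\dots,\hat x_{n+1})$. The observer of [1] is
$$
\begin{aligned}
\dot{\hat x}_i&=\hat x_{i+1}+g^i\bar p_i(y-\hat x_1)\quad(i\le n),\\
\dot{\hat x}_{n+1}&=\psi(\gamma(z),\hat X)+g^{n+1}\bar p_{n+1}(y-\hat x_1),\qquad z^+=\varphi(z,\hat X),
\end{aligned}\tag{5}
$$
where the $\bar p_i$ are the coefficients of a monic Hurwitz polynomial. The identifier state $z$ ranges in a closed subset of a finite-dimensional space. It is updated at times whose gaps lie in $[\underline T,\overline T]\subset(0,\infty)$. We fix these times and the initial state, and take $\hat x_{k+1}$ as the output.

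Suppose that $x\equiv0$, $d=0$ is an admissible trajectory. The stability item of the Identifier Requirement of [1] then gives a bounded sequence $z^\star$ and functions $\beta\in\mathcal{KL}$, $\rho\in\mathcal K$ such that every solution of $z(j+1)=\varphi(z(j),\alpha(j))$ satisfies
$$
|z(j)-z^\star(j)|\le\max\Big\{\beta\big(|z(0)-z^\star(0)|,j\big),\ \rho\big(\max_{i<j}|\alpha(i)|\big)\Big\}. \tag{6}
$$

**Proposition 1.** *Assume (6). Let $\varphi,\gamma$ be continuous, and let $\psi$ be bounded and locally Lipschitz, with $|\psi(\gamma(z),\hat X)|\le c|\hat X|$ for all $z,\hat X$. Then (5) is forgetful for all sufficiently large $g$.*

The conditions on $\psi$ hold when $\gamma$ is bounded and $\psi$ is a saturation of $\theta^\top\partial_x\sigma(\hat x)(\hat x_2,\dots,\hat x_{n+1})^\top$, where $\theta=\gamma(z)$ and the regressor $\sigma$ has a locally Lipschitz derivative. This is the choice in [1, Sec. V-B], and wavelet regressors are allowed.

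Under the hypotheses of Proposition 1, therefore, no model set or forgetting factor brings the worst-case error on $\mathcal W_m(L,\ell)$ below that of the best differentiator.

### B. A Finite-Dimensional Identifier

The observer (3) is infinite-dimensional. With known bounds, finitely many permanent flags suffice.

**Proposition 2.** *In the setting of Theorem 2, let $R,\epsilon>0$, and restrict $\mathcal W$ by $|w^{(j)}|\le R$ for $0\le j\le n$. On this class there is a finite-dimensional hybrid observer with a periodic clock and error at most $K\Delta+r\ell^k\delta+\epsilon$.*

The design depends on all these parameters, and its dimension may be very large.

## V. Examples

### A. An Oscillator That Rests

Let $U$ be smooth and positive on $(0,\frac12)$, with
$$U(0)=U'(0)=0<U''(0),\qquad U(\tfrac12)=0>U'(\tfrac12).$$
For small $\lambda>0$, the equation $\ddot u=U'(u)/2$ has a periodic solution $u_\lambda$ in $(0,\frac12)$ with $\dot u_\lambda^2=U(u_\lambda)-\lambda$. We start it at its minimum, which tends to $0$ with $\lambda$.

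For a smooth $P$ with $|P'|\le\frac12$ on $[0,\frac12]$, consider the two outputs
$$
w_\lambda^\pm:=u_\lambda\pm P(u_\lambda).
$$
Their $j$-th derivatives are $\Phi_j^{\pm P}(u_\lambda,\dot u_\lambda)$, where for $j\ge1$
$$
\Phi_j^P(u,v):=\big(v\partial_u+\tfrac12U'(u)\partial_v\big)^j\big(u+P(u)\big)=\Phi_j^0(u,v)+\sum_{i=1}^jc_{ji}(u,v)P^{(i)}(u). \tag{7}
$$
The coefficients $c_{ji}$ do not depend on $P$, and $c_{jj}=v^j$. Thus $w^\pm_\lambda$ is an output of (1) with model $\phi^{\pm P}$, where
$$
\phi^P(x):=\Phi_n^P\Big(u,\frac{x_2}{1+P'(u)}\Big),\qquad u:=(\mathrm{id}+P)^{-1}(x_1). \tag{8}
$$
Put
$$
D(P):=\Big|\sum_{i=1}^kc_{ki}\Big(\tfrac14,\sqrt{U(1/4)}\Big)P^{(i)}(\tfrac14)\Big|.
$$

**Lemma 2.** *Suppose that $w^\pm_\lambda\in\mathcal W$ for all small $\lambda$.*

- *(a) If $|P|\le\delta$ on $[0,\frac12]$, then $E(\mathcal W,\delta)\ge D(P)$ and $E^{\rm ex}(\mathcal W,2\delta)\ge2D(P)$.*
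- *(b) If $|P|<\delta$ on $[0,\frac14]$, then $E^{\rm fg}(\mathcal W,\delta)\ge D(P)$.*

In case (b), the two plants may be easy to tell apart during each swing. A forgetful observer loses that information during the following rest.

### B. A Train of Unpredictable Pulses

Let $t_j:=j(j-1)/2$. For a pulse $q$ and a sequence $\sigma$ of signs $\sigma_j\in\{-1,1\}$, put
$$
w_\sigma(t):=\sum_{j\ge1}\sigma_jq(t-t_j).
$$

**Lemma 3.** *Let $n\ge3$, $m>k$ and $\eta>0$. There are $c,t^\star,\ell>0$ and a smooth $q$, equal to $ce^{-|t|}$ for large $|t|$, such that*
$$
\sup_{t\le0}|q(t)|<1,\qquad\sup|q^{(m)}|<1,\qquad q^{(k)}(0)>K^+-\eta, \tag{9}
$$
*and $w_\sigma(t^\star+\cdot)\in\mathcal W_m(1,\ell)$ for every $\sigma$.*

Every sign sequence is thus generated by a plant of the same rate. Unit noise can hide each late sign until the moment at which it matters.

## VI. Conclusions

For a fixed Lipschitz bound and small noise, adaptation can improve the asymptotic worst-case accuracy of the best differentiator by exactly the factor $K^+/K$. Forgetful observers obtain none of this improvement. We have not determined the least dimension needed to obtain it, or whether Claim 4 of Theorem 2 holds for $n=2$.

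## Appendix

### A. Proofs of Lemma 1 and Theorem 1

*Lemma 1.* We may assume that $|s-a_j|_{\rm a}<\infty$. Take a rational $b>|s-a_j|_{\rm a}$. For some $T$ the hypothesis $(j,b,T)$ is true; let $i_0$ be its index.

Each false hypothesis of index at most $i_0$ is refuted from some time on. Each true one satisfies $s(t)\in I_i(t)$ for $t\ge T_i$. Hence, for large $t$, all of $I_1(t),\dots,I_{i_0}(t)$ contain $s(t)$.

In (3), the projection $\Pi^t_{i_0}$ produces a point of $I_{i_0}(t)$. Each remaining projection either fixes the current point or moves it towards $s(t)$ without passing it. The result therefore stays in $I_{i_0}(t)$, so $|O[y](t)-a_j(t)|\le b$. ∎

*Theorem 1.* Consider (4) with $|f-\phi|\le\varepsilon$ along the trajectory, and put $\zeta_i:=g^{1-i}(\hat x_i-x_i)$ for $i\le n$. Since $l\le g$,
$$
|f(\hat x)-\phi(x)|\le\sqrt n\,l\,g^{n-1}|\zeta|+\varepsilon. \tag{10}
$$
With $p=(p_1,\dots,p_n)^\top$ and $B=(0,\dots,0,1)^\top$,
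$$
\dot\zeta=gM\zeta+gp\nu-(g^{1-i}d_i)_{i\le n}+g^{1-n}B\big(f(\hat x)-\phi(x)\big).
$$
Let $\Theta:=|\nu|+\sum_il^{-i}|d_i|+l^{-n}\varepsilon$. By (10) and the choice of $g$, the function $V=\zeta^\top Q\zeta$ satisfies
$$\dot V\le-\tfrac g2|\zeta|^2+c_1g|\zeta|\Theta.$$
Integrating, and using (10) again if $k=n$, gives for $t\ge t_0$
$$
|\hat x_{k+1}(t)-x_{k+1}(t)|\le r_0l^k\Big(e^{-c_2l(t-t_0)}|\zeta(t_0)|+\sup_{[t_0,t]}\Theta\Big), \tag{11}
$$
where $c_1,c_2,r_0>0$ depend only on $n$.

The trajectory is bounded, so the bank lets us take $\varepsilon\to0$ and then $l\downarrow\ell$. Thus
$$
\inf_j|a_j-x_{k+1}|_{\rm a}\le r_0\ell^k\Big(|\nu|_{\rm a}+\sum_i\ell^{-i}|d_i|_{\rm a}\Big).
$$
Lemma 1 and the triangle inequality give, for every $j$,
$$|O[y]-x_{k+1}|_{\rm a}\le|s-x_{k+1}|_{\rm a}+2|a_j-x_{k+1}|_{\rm a}.$$
The theorem follows with $r=2r_0$. ∎

### B. Basics of Optimal Differentiation

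Let $\omega_H(\delta,L)$ be the supremum of $f^{(k)}(0)$ subject to $|f|\le\delta$ and $|f^{(m)}|\le L$ on $[-H,H]$. Define $\omega_H^+$ likewise on $[-H,0]$. The intermediate derivatives of these functions are bounded uniformly in $H\ge1$. The Arzelà–Ascoli theorem and rescaling therefore give
$$\omega_H\downarrow K\Delta,\qquad \omega_H^+\downarrow K^+\Delta\qquad(H\to\infty).$$

*Midpoint estimators.* Consider all $f$ with $|f-y|\le\delta$ and $|f^{(m)}|\le L$ on $[t-H,t+H]$. Half the difference of two such functions is admissible for $\omega_H$. Their values $f^{(k)}(t)$ thus form an interval of length at most $2\omega_H$. Its midpoint estimates $w^{(k)}(t)$ within $\omega_H$. We output zero if the interval is empty or the window is unavailable.

Taking $H=t/2$ gives a smoother with asymptotic error at most $K\Delta$. Using the window $[t-H,t]$ with fixed $H$ gives a forgetful observer with error at most $\omega^+_H$.

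*Unknown noise level.* Let $H=t/2$, and let $\|\cdot\|$ be the supremum norm on $[t-H,t+H]$. The function $\Omega:=\omega_H(\cdot,2L)$ is concave and nondecreasing, with $\Omega(0)=0$. It is therefore subadditive. Following McShane's formula, put
$$
S[y](t):=\inf\big\{f^{(k)}(t)+\Omega(\|y-f\|):|f^{(m)}|\le L\big\}.
$$
Let $y=w+\nu$ with $|\nu|\le\delta$. Choosing $f=w$ gives $S[y](t)\le w^{(k)}(t)+\Omega(\delta)$. Conversely, every admissible $f$ satisfies
$$
w^{(k)}(t)-f^{(k)}(t)\le\Omega(\|w-f\|)\le\Omega(\delta)+\Omega(\|y-f\|).
$$
So this smoother has asymptotic error at most $2^{k/m}K\Delta$, for all $\delta\ge0$ simultaneously.

**Lemma 4.** *For $\eta>0$ there is $\vartheta_+\in C_c^\infty(\mathbb R)$ satisfying (9). There is also $\vartheta\in C_c^\infty(\mathbb R)$ with $\sup|\vartheta|<1$, $\sup|\vartheta^{(m)}|<1$ and $\vartheta^{(k)}(0)>K-\eta$.*

*Proof.* Take a nearly extremal $f$. In the half-line case, extend it to $t>0$ by its Taylor polynomial of degree $m-1$ at $0$. In both cases,
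$$|f^{(m-j)}(t)|\le C(1+|t|)^{j-1}\qquad(1\le j\le m).$$
Let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$ and equal one near zero. By Leibniz's rule, the $m$-th derivative of $f(t)\chi(t/T)$ is bounded by $1+O(1/T)$. Mollification preserves this bound and approximates the lower derivatives uniformly. Take $T$ large, mollify, and multiply by a constant slightly smaller than one. ∎

### C. Proofs of Lemmas 2 and 3

*Lemma 2.* Call $t$ a *crossing* if $u_\lambda(t)=\frac14$ and $\dot u_\lambda(t)>0$. Crossings recur periodically. At each of them, the $k$-th derivatives of $w_\lambda^\pm$ differ by $2D_\lambda$, where $D_\lambda\to D(P)$ as $\lambda\to0$ by (7).

(a) The measurement $y=u_\lambda$ is admissible for both plants. So one of them has an error of at least $D_\lambda$ at infinitely many crossings.

The measurement $y=w^-_\lambda$ is noise-free for one plant and has noise at most $2\delta$ for the other. An exact observer therefore has asymptotic error at least $2D_\lambda$ on the latter. Let $\lambda\to0$.

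(b) Choose $u_0\in(0,\frac14)$ with $u+|P(u)|\le\delta$ on $[0,u_0]$, and define
$$
y^\pm:=\begin{cases}0,&u_\lambda\le u_0,\\ u_\lambda,&u_0<u_\lambda\le\frac14,\\ w^\pm_\lambda,&u_\lambda>\frac14.\end{cases}
$$
Then $|y^\pm-w_\lambda^\pm|\le\delta$, and $|y^\pm|\le Y$ with $Y$ independent of $\lambda$.

The rise from $u_0$ to $\frac14$ takes time $\int_{u_0}^{1/4}(U-\lambda)^{-1/2}du$, which is at most some $T$ for all small $\lambda$. Since $U(u)\le Cu^2$, the preceding stay in $[0,u_0]$ lasts at least
$$C^{-1/2}\log(u_0/\min u_\lambda),$$
which tends to infinity as $\lambda\to0$.

Given $\eta>0$, Definition 1 therefore applies at every crossing once $\lambda$ is small. The two estimates there differ by at most $\eta$. One plant thus has asymptotic error at least $D_\lambda-\eta/2$. Let $\lambda\to0$ and then $\eta\to0$. ∎

*Lemma 3.* Write $Jf:=(f,\dot f,\ddot f)$, and put
$$\mathbf e_+(s):=e^s(1,1,1),\qquad \mathbf e_-(s):=e^{-s}(1,-1,1).$$
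With all signs chosen independently, let
$$
\Gamma:=\Big\{\pm e^{-1}\frac{1\pm e^{-i}}{1\pm e^{-i}}:i=1,2,\dots\Big\}.
$$
This set is countable and compact, and it does not contain zero.

*Step 1: choice of the pulse.* Let $I=(-T_0,T_0)$ contain the support of the function $\vartheta_+$ of Lemma 4. Choose smooth functions $q_0$ and $\chi$ with $q_0=e^{-|t|}$ and $\chi=0$ outside $I$, and $\chi>0$ on $I$. Put
$$q:=\vartheta_++cq_0+\chi\pi,$$
where $\pi$ is a polynomial of degree at most five. Then (9) holds if $c>0$ and $\pi$ are small. For fixed $c$ and almost every $\pi$, we claim that:

- (G1) $Jq(s)\ne0$ and $Jq(s)\ne\pm Jq(s')$ for all real $s\ne s'$.
- (G2) $J\dot q(s)\ne\beta(\varrho\,\mathbf e_+(s)+\mathbf e_-(s))$ for all $s,\beta\in\mathbb R$ and $\varrho\in\Gamma$.

For arguments outside $I$, these follow from $q=ce^{-|t|}$ and $0\notin\Gamma$. Otherwise we may assume that $s\in I$.

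Each possible failure is then a system of three equations in at most two unknowns, namely $(s,s')$ or $(s,\beta)$. Its derivative with respect to $\pi\in\mathbb R^6$ is onto. For (G1), Hermite interpolation lets us prescribe $J(\chi\pi)(s)$ while keeping $J(\chi\pi)(s')=0$. For (G2), we can prescribe the first three derivatives of $\chi\pi$ at $s$.

Each failure set is therefore a manifold of dimension at most $6+2-3=5$. Its projection to $\mathbb R^6$ has measure zero. There are countably many such sets, which proves the claim. Fix a pulse satisfying (9), (G1) and (G2).

*Step 2: local form.* All estimates below are uniform in $\sigma$. If $t_j$ is nearest to $t$, then for every fixed $i$
$$
w_\sigma^{(i)}(t)=\sigma_jq^{(i)}(t-t_j)+o(1)\qquad(t\to\infty). \tag{12}
$$
For $|s|\le T_0+1$ and large $j$, summing the exponential tails gives
$$
Jw_\sigma(t_j+s)=\sigma_jJq(s)+\alpha_j\mathbf e_+(s)+\beta_j\mathbf e_-(s), \tag{13}
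$$
where
$$\alpha_j=ce^{-j}(\sigma_{j+1}+o(1)),\qquad \beta_j=ce^{1-j}(\sigma_{j-1}+o(1)).$$
Consequently, for $i\ne j$,
$$
\operatorname{dist}\Big(\frac{\alpha_j-\alpha_i}{\beta_j-\beta_i},\Gamma\Big)\to0\qquad\text{as }\min\{i,j\}\to\infty. \tag{14}
$$

*Step 3: a Lipschitz model.* Let
$$G_\sigma:=w_\sigma^{(n)}-w_\sigma^{(n-2)}=\sum_j\sigma_j\big(q^{(n)}-q^{(n-2)}\big)(\cdot-t_j).$$
The $j$-th summand vanishes outside $t_j+I$. We claim that, for some $C$ and $t^\star$,
$$
|G_\sigma(t)-G_\sigma(t')|\le C|Jw_\sigma(t)-Jw_\sigma(t')|\qquad\text{for all }\sigma\text{ and }t,t'\ge t^\star. \tag{15}
$$

Suppose not. Then (15) is violated along a sequence of triples $(\sigma,t,t')$ with $t,t',C\to\infty$. We pass to subsequences freely.

We may assume $G_\sigma(t)\ne0$, so that $t=t_j+s$ with $s\in I$ and $s\to s_*$. Write $t'=t_i+s'$ with $t_i$ nearest to $t'$. We may also assume that the signs $\sigma_j$ and $\sigma_i$ are constant along the sequence.

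Since $G_\sigma$ is bounded, $Jw_\sigma(t)-Jw_\sigma(t')\to0$. By (12), (G1) and the decay of $Jq$, this forces $s'\to s_*$ and $\sigma_i=\sigma_j$. Hence $|G_\sigma(t)-G_\sigma(t')|=O(|s-s'|)$. It follows that $s\ne s'$ and
$$|Jw_\sigma(t)-Jw_\sigma(t')|=o(|s-s'|).$$
Dividing by $s-s'$ and using (13), we obtain
$$
\sigma_jJ\dot q(s_*)+\frac{\alpha_j-\alpha_i}{s-s'}\,\mathbf e_+(s')+\frac{\beta_j-\beta_i}{s-s'}\,\mathbf e_-(s')\to0.
$$
The vectors $\mathbf e_\pm(s_*)$ are independent, so the two quotients have limits $\alpha$ and $\beta$. Moreover $\alpha=\varrho\beta$ for some $\varrho\in\Gamma$. This follows from (14) if $i\ne j$ along the subsequence, and is trivial if $i=j$. We have contradicted (G2), which proves (15).

By (15) and McShane's theorem, $G_\sigma=F_\sigma(Jw_\sigma)$ on $[t^\star,\infty)$ for a $C$-Lipschitz function $F_\sigma$. Since $n\ge3$,
$$\phi_\sigma(x):=x_{n-1}+F_\sigma(x_1,x_2,x_3)$$
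is a model for $w_\sigma$, with a rate independent of $\sigma$. By (9) and (12), the trajectory is bounded, and $|w_\sigma^{(m)}|\le1$ after increasing $t^\star$. ∎

### D. Proof of Theorem 2

*Upper bounds.* Apply Theorem 1 to the two smoothers of Appendix B. This gives the upper bounds in Claims 1 and 2. The second observer is exact because its bound also holds at $\delta=0$. The one-sided midpoint estimators give $E\le E^{\rm fg}\le K^+\Delta$.

*Scaling.* The map $w\mapsto\alpha w(\cdot/T)$ changes $(L,\ell,\delta)$ into $(\alpha LT^{-m},\ell/T,\alpha\delta)$. The corresponding transformation of observers preserves exactness and forgetfulness. Hence each of $E/\Delta$, $E^{\rm ex}/\Delta$ and $E^{\rm fg}/\Delta$ depends only on
$$\kappa:=\ell(\delta/L)^{1/m}.$$
Each is nondecreasing in $\kappa$, because the class grows with $\ell$. It suffices to prove the lower bounds in Claims 1–3, up to an arbitrary $\eta>0$, along some family with $\kappa\to0$.

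*Lower bounds in Claims 1–3.* In Section V-A, choose $U\equiv1$ near $\frac14$. Let $L_0\ge1$ bound $|u_\lambda^{(m)}|$ for all small $\lambda$. With $\vartheta$ from Lemma 4 and small $h>0$, put
$$
\delta:=L_0h^m,\qquad P(u):=\delta\,\vartheta\big((u-\tfrac14)/h\big).
$$
Then $|P'|\le\frac12$, and $P$ is supported in the interior of the region where $U\equiv1$. There $u_\lambda$ is affine in time with slope $\pm\sqrt{1-\lambda}$, so
$$|(w^\pm_\lambda)^{(m)}|\le\sup|P^{(m)}|\le L_0.$$
Elsewhere $w_\lambda^\pm=u_\lambda$, and the same bound by $L_0$ holds. Also, with $L=L_0$,
$$D(P)=|P^{(k)}(\tfrac14)|\ge(K-\eta)\Delta.$$

Since $m\ge n$, we have $P^{(i)}=O(1)$ for $i\le n$ and $P^{(n+1)}=O(1/h)$. By (7) and (8), on a fixed rectangle containing the curves $(w_\lambda^\pm,\dot w_\lambda^\pm)$,
$$\partial_{x_1}\phi^{\pm P}=O(1/h),\qquad \partial_{x_2}\phi^{\pm P}=O(1).$$
These models depend on no other variable, so they extend with rate $\ell=O(h^{-1/n})$. Therefore $\kappa=\ell h\to0$.

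Lemma 2(a) gives the lower bound in Claim 1. It also gives that in Claim 2, since $2\Delta(\delta)=2^{k/m}\Delta(2\delta)$. Replacing $\vartheta$ by $\vartheta_+$ and using Lemma 2(b) gives Claim 3.

*Claim 4.* By scaling, take $L=\delta=1$. Use Lemma 3, start the observer at time $t^\star$, and give it the measurement
$$
y(t):=\sum_{j:\,t_j<t}\sigma_jq(t-t_j).
$$
The noise $y-w_\sigma$ is bounded by $\sup_{s\le0}|q(s)|+o(1)$. It is thus at most one after increasing $t^\star$.

The estimate at $t_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. Choose $\sigma_j$ recursively so that its product with this estimate is nonpositive. By (12), the error at $t_j$ is at least $K^+-\eta-o(1)$. Hence $E\ge K^+-\eta$ for the rate in Lemma 3 and for all larger rates. Together with $E\le K^+$, this proves the claim. ∎

*Remarks 1 and 2.* If $m>n$, then $|P^{(i)}|\le L_0$ for all $i\le n+1$ and small $h$. The rates and the trajectories above are then bounded independently of $h$ and $\eta$. A single rescaling places them all in the given class, which proves Remark 1.

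In the proof of Lemma 2(b), the two measurements agree from time zero until the first crossing. That time tends to infinity as $\lambda\to0$, and any observer then errs by at least $D_\lambda$ on one of the plants. With $\vartheta_+$ and the scaling above, this proves Remark 2.

### E. Proof of Theorem 3

*Upper bounds.* By Cauchy's estimates, the models defining $\mathcal A(L)$ have rate $\ell=\max\{1,L\}$ on $[-1,1]^n$. By the existence theorem for holomorphic differential equations, each output extends to a disc of radius $\rho=1/(2\max\{2,L\})$ about every time, with modulus at most $2$. Hence
$$\mathcal A(L)\subset\mathcal W_m(2\,m!\,\rho^{-m},\ell)\qquad\text{for every }m.$$
For $m=\lceil\log(1/\delta)\rceil$, this class has $\Delta\le2(em/\rho)^k\delta$. Claim 1 of Theorem 2 and $K\le\pi/2$ give the first upper bound.

For the second, let $f$ be admissible for $K^+$. Its Taylor polynomial of degree $m-1$ at zero is bounded by $2$ on $[-h,0]$, where $h=(m!)^{1/m}\ge m/e$. Markov's inequality, applied $k$ times, gives
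$$K^+\le2(2m^2/h)^k\le2(2em)^k.$$
Now use Claim 3.

*Lower bounds.* Take $U=\mu(u^2-4u^4)$. For $j\ge2$, the coefficients of the polynomial $\Phi_j^0$ tend to zero with $\mu$. Fix $\mu\in(0,1)$ so that
$$|\Phi_j^0|\le\tfrac12\min\{1,L\}\quad\text{on }\{|u|,|v|\le3\}\subset\mathbb C^2,\qquad 2\le j\le n.$$
Note also that $|u_\lambda|,|\dot u_\lambda|\le\frac12$. Let $N:=\lfloor\frac16\log(1/\delta)\rfloor$, let $T_N$ be the Chebyshev polynomial, and put
$$
P_1(u):=\delta\cos\big(N(u-\tfrac14)-k\pi/2\big),\qquad P_2(u):=\tfrac\delta2T_N(4u).
$$

Since $|T_N(z)|\le(2|z|+1)^N$, both functions are bounded by $\delta e^{5N}\le\delta^{1/6}$ on the complex disc $|u|\le5$. Their first $n$ derivatives therefore tend to zero uniformly on $|u|\le4$.

Let $P$ be any of $\pm P_1,\pm P_2$, and let $\delta$ be small. For $|x_1|<2$, the contraction $u\mapsto x_1-P(u)$ has a unique fixed point in $|u|\le3$, which is holomorphic in $x_1$ and real for real $x_1$. So (8) is holomorphic on the required polydisc and tends uniformly to $\Phi_n^0(x_1,x_2)$. Together with (7), this shows that $w_\lambda^\pm\in\mathcal A(L)$ for all small $\delta$, uniformly in $\lambda$.

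We have $|P_1|\le\delta$ on $\mathbb R$, $P_1^{(k)}(\frac14)=\delta N^k$ and $|P_1^{(i)}(\frac14)|\le\delta N^i$. Hence $D(P_1)\asymp\delta N^k$.

Likewise $|P_2|<\delta$ on $[0,\frac14]$, and
$$T_N^{(i)}(1)=\prod_{j=0}^{i-1}\frac{N^2-j^2}{2j+1}\asymp N^{2i}.$$
Hence $D(P_2)\asymp\delta N^{2k}$. Lemma 2 completes the proof. ∎

### F. Proofs of Propositions 1 and 2

*Proposition 1.* Fix $Y$ and $T$. For $|y|\le Y$, the vector $\hat X$ solves a stable linear system with bounded inputs, so it is uniformly bounded. By (6), so is $z$.

While $y=0$, the variables $\zeta_i:=g^{1-i}\hat x_i$, $i\le n+1$, satisfy
$$\dot\zeta=g\bar M\zeta+(0,\dots,0,g^{-n}\psi)^\top,$$
where $\bar M$ is Hurwitz and $|g^{-n}\psi|\le c|\zeta|$ for $g\ge1$. For large $g$, the vector $\hat X$ therefore decays exponentially, uniformly in $z$.

Consider two measurements as in Definition 1. On the second half of $[t-H,t-T]$, both runs have $\hat X=o(1)$ as $H\to\infty$. Both undergo the same number $j$ of updates there, and $j\to\infty$. Apply (6) starting from the midpoint of the interval. At time $t-T$, both identifier states are within $o(1)$ of $z^\star(j)$.

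On $[t-T,t]$ the two inputs coincide, and at most $1+T/\underline T$ updates occur. Gronwall's inequality and the uniform continuity of $\varphi,\gamma$ on bounded sets show that the outputs at time $t$ differ by $o(1)$. All these estimates are uniform in $t,y,y'$. ∎

*Proposition 2.* The models concerned are uniformly bounded and equicontinuous on $[-R,R]^n$. Take a sufficiently fine finite net of them, and run (4) with $l=\ell$ for each element. By (11), there is $T_0$ such that every plant has a *good* index $j$, meaning
$$|a_j(t)-w^{(k)}(t)|\le b_0:=r_0\ell^k\delta+\epsilon\qquad\text{for }t\ge T_0.$$

Replace $y$ by its averages on cells of length $\tau$. The resulting signal is within $\delta+R\tau$ of $w$. Choose $\tau$ small and $H\in\tau\mathbb N$ large, so that $w^{(k)}$ varies by at most $\epsilon$ on each cell and
$$\omega_H(\delta+R\tau,L)\le K\Delta+\epsilon.$$
The midpoint estimate $s(i\tau)$ for the averaged signal is a function of $2H/\tau$ stored averages. It is available at time $i\tau+H$.

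At that time, if $i\tau\ge T_0$, permanently discard each index $j$ whose stored sample satisfies
$$|a_j(i\tau)-s(i\tau)|>b:=K\Delta+\epsilon+b_0.$$
At each sampling time, output the mean of the largest and smallest current values $a_j$ not yet discarded, and hold it. If none remains, output zero. This design needs only finitely many differential equations, timers, registers and flags.

A good index is never discarded. After the last discard, all surviving values $a_j(i\tau)$ lie within $b$ of $s(i\tau)$, since otherwise another discard would follow. The output is then within $b$ of each of them. The asymptotic error is therefore at most
$$b+b_0+\epsilon=K\Delta+r\ell^k\delta+4\epsilon.$$
Replace $\epsilon$ by $\epsilon/4$. ∎

## References

[1] M. Bin and L. Marconi, "Model identification and adaptive state observation for a class of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 66, 2021; arXiv:2010.05251.

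[2] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," *Automatica*, vol. 148, 2023.

[3] R. Seeber and H. Haimovich, "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564, 2026.

[4] A. Levant, M. Livne and X. Yu, "Sliding-mode-based differentiation and its application," *IFAC-PapersOnLine*, vol. 50, 2017.

[5] A. N. Kolmogorov, "On inequalities between upper bounds of consecutive derivatives of an arbitrary function on an infinite interval," *Uchen. Zap. Moskov. Gos. Univ. Mat.*, vol. 30, 1939.

[6] S. B. Stechkin, "Best approximation of linear operators," *Math. Notes*, vol. 1, 1967.

[7] M. Milanese and C. Novara, "Unified Set Membership theory for identification, prediction and filtering of nonlinear systems," *Automatica*, vol. 47, 2011.

[8] O. Sabag and B. Hassibi, "Regret-optimal filtering for prediction and estimation," arXiv:2101.10357, 2021.

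[9] R. Teichner, R. Meir and D. Eytan, "Enhancing causal estimation through unlabeled offline data," arXiv:2202.07895, 2022.

[10] M. S. Chong, D. Nešić, R. Postoyan and L. Kuhlmann, "Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[11] J.-P. Gauthier, H. Hammouri and S. Othman, "A simple observer for nonlinear systems: applications to bioreactors," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[12] E. M. Gold, "Language identification in the limit," *Inform. Control*, vol. 10, 1967.

[13] D. N. C. Tse, M. A. Dahleh and J. N. Tsitsiklis, "Optimal asymptotic identification under bounded disturbances," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[14] A. Goldenshluger and A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Math. Methods Statist.*, vol. 6, 1997.

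[15] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[16] N. J. Corron, J. N. Blakely and M. T. Stahl, "A matched filter for chaos," *Chaos*, vol. 20, 2010.

[17] S. P. Lalley, "Beneath the noise, chaos," *Ann. Statist.*, vol. 27, 1999.

[18] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[19] A. P. Matorin, "On inequalities between the maxima of the absolute values of a function and its derivatives on a half-line," *Ukrain. Mat. Zh.*, vol. 7, 1955.
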